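\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{A SHORT PROOF OF THE GHOSH--SAHA THEOREMS ON\\
CONTROL WITH AGE-DEPENDENT TRANSITION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of the discounted and average
cost optimality theorems of Ghosh and Saha for jump processes whose
rates depend on the age of the current state. The state space is
countable, the control set is compact, the cost is bounded, the total
jump rate is bounded above and away from zero, and the data are
continuous in the control. Minimising actions come from a bounded
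solution of a scalar differential equation, so no topology on control
functions is needed. If one state is entered from all the others at a
rate bounded away from zero, a single contraction solves the average
cost equation, without a vanishing discount limit or a finite state
space.
\end{abstract}

\section{Introduction}
In a controlled Markov chain the jump rates depend on the current
state and the current action. In models of queues or of machine wear
they may also depend on the age of the state, that is, on the time
since the last jump. The controller will then want to vary the action
as the age grows. Ghosh and Saha \cite{GS} studied this problem. In
their model a process in state $i$, of age $y$ and under the action
$u$, jumps to $j$ at rate $\lambda_{ij}(y,u)$ and incurs cost at rate
$c(i,y,u)$. Observed at its jumps, it is a semi-Markov decision process
(SMDP) in which an action is a whole function of the age.

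They prove three theorems, under boundedness and continuity assumptions
on the data and a positive lower bound on the total jump rate. The
discounted value is the unique bounded solution of the optimality
equation of the SMDP, and minimisers in that equation exist and are
optimal \cite[Theorem 3.1]{GS}. A bounded solution of the average cost
equation gives the optimal average cost and an optimal control
\cite[Theorem 4.1]{GS}. Such a solution exists if the state space is
finite, the rates into state $0$ are bounded away from zero, and every
other rate is either identically zero or bounded away from zero
\cite[Theorem 4.2]{GS}.

Their proof makes the set of relaxed control functions compact in a
weak$^*$ topology, shows that the data of the SMDP are continuous on
it, and appeals to the theory of SMDPs. For the average cost it goes on
to bound hitting times uniformly over controls, bound the relative
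discounted values, and pass to the limit along a sequence of vanishing
discount rates. We replace these steps by two observations.
\begin{enumerate}
\item Once the values after the next jump are fixed, minimising over
one sojourn amounts to finding a bounded solution of a \emph{scalar}
differential equation. Solutions that start high escape upwards, and
those that start low escape downwards. Since the real line is
connected, some solution does neither.
\item Write the unknown average cost as $\delta h(0)$, where $h$ is the
unknown relative value and $\delta$ is a small lower bound for the
rates into $0$. The mean of the identity and the dynamic programming
operator is then a contraction in the supremum norm.
\end{enumerate}
This proves all three theorems without quoting any result on decision
processes. It also gives a little more. The optimal controls can be
taken non-relaxed, and the data need only be measurable in the age. Of
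the three extra conditions in \cite[Theorem 4.2]{GS}, only the lower
bound on the rates into $0$ is used.

Several ideas below come from earlier work. The use of control
functions as actions is standard for piecewise deterministic processes
\cite{Davis}. Forwick, Sch\"al and Schmitz \cite{FSS} and Costa and
Dufour \cite{CD} obtain non-relaxed optimal feedback controls for such
processes. The closest predecessor of Lemma \ref{ode} is
\cite[Section 6]{CD}, where the one-sojourn problem is linked to a
differential equation along the flow. That argument starts from a
relaxed minimiser supplied by compactness. Here the equation is solved
first, by the one-dimensional form of Wa\.zewski's shooting argument
\cite{Waz}, and this makes compactness of the control functions
unnecessary. Costa, Dufour and Piunovskiy \cite{CDP} solve the
non-local discounted Hamilton--Jacobi--Bellman (HJB) equation for a
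general uncontrolled flow. In our proof the non-local term is held
fixed, and the HJB equation appears only as a by-product.

The second observation adapts Ross's reduction of average cost to
discounted cost \cite{Ross}; see \cite{FH} for its later history and
\cite{Kurano} for a related approach to SMDPs. Averaging with the
identity is in the spirit of Schweitzer's transformation \cite{Sch}.
Here it compensates for the absence of jumps from $0$ to $0$. Average
cost equations for countable SMDPs under general recurrence conditions
are treated in \cite{FT}. The discounted contraction \cite{Den} and the
telescoping argument of Lemma \ref{tel} are classical, and are written
out to keep the proof complete.

Section 2 describes the model. Sections 3 and 4 treat the discounted
and the average cost, with the theorems numbered as in \cite{GS}.
Section 5 draws the consequences for the HJB equations.

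\section{Mathematical Model and Preliminaries}
Let $S$ be a finite or countable set containing a state $0$, and let
$U$ be a compact metric space. We write $\|\cdot\|$ for the supremum
norm. A function on $[0,\infty)\times U$ is \emph{Carath\'eodory} if it
is Borel in $y$ and continuous in $u$. We are given rates
$\lambda_{ij}(y,u)\ge0$ for $j\ne i$ and a cost rate $c(i,y,u)$. Put
$\lambda_{ii}=0$ and $\lambda_i=\sum_j\lambda_{ij}$. The following
assumptions hold throughout.

\medskip
\noindent\textbf{(A1)} There is $M<\infty$ with $\lambda_i\le M$ for
all $i$.

\noindent\textbf{(A2)} There is $m>0$ with $\lambda_i\ge m$ for all $i$.

\noindent\textbf{(A3)} Each $\lambda_{ij}$ is Carath\'eodory, and
$\sum_j\lambda_{ij}$ converges uniformly for each $i$.

\noindent\textbf{(A4)} Each $c(i,\cdot,\cdot)$ is Carath\'eodory, and
$0\le c\le C$ for a constant $C$.
\medskip

\noindent These follow from (A1)--(A4) of \cite{GS}, which also ask for
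continuity in $y$.

Let $\mathcal P(U)$ be the set of probability measures on $U$, and let
$\R$ be the set of measurable maps $y\mapsto r_y$ from $[0,\infty)$ to
$\mathcal P(U)$. We call $r$ \emph{non-relaxed} if each $r_y$ is a
point mass. For a function $b$ of $(y,u)$ we write
$b(y,r_y)=\int_U b(y,u)\,r_y(du)$. As in \cite{GS}, an admissible
control is a measurable map $\bu:S\times[0,\infty)\to\mathcal P(U)$.
Since $S$ is countable, this is just a choice of $\bu(i,\cdot)\in\R$
for each $i$.

For $\alpha\ge0$, $i\in S$ and $r\in\R$ put
\[
D^\alpha_{i,r}(y)=\exp\Bigl(-\alpha y-\int_0^y\lambda_i(s,r_s)\,ds\Bigr).
\]
The state $X_t$ is constant between the jump times
$0=T_0<T_1<\cdots$, and the age is $Y_t=t-T_n$ on $[T_n,T_{n+1})$. Let
$H_n$ be the history up to $T_n$. On $\{X_{T_n}=i\}$, with
$r=\bu(i,\cdot)$, the next jump has the law
\begin{equation}\label{law}
\mathbb P(T_{n+1}-T_n\in dy,\ X_{T_{n+1}}=j\mid H_n)
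=D^0_{i,r}(y)\,\lambda_{ij}(y,r_y)\,dy .
\end{equation}
This is the process that \cite{GS} constructs from a Poisson random
measure. There the next jump is caused by the first Poisson point in a
region whose section at age $y$ consists of disjoint intervals of
lengths $\lambda_{ij}(y,r_y)$, which gives \eqref{law}. We write
$\E^{\bu}_i$ for expectation when $(X_0,Y_0)=(i,0)$, and
$c_t=c(X_t,Y_t,\bu(X_t,Y_t))$.

The discounted cost, duration and transition weights of one sojourn are
\begin{gather*}
f_\alpha(i,r)=\int_0^\infty D^\alpha_{i,r}(y)\,c(i,y,r_y)\,dy,\qquad
\tau_\alpha(i,r)=\int_0^\infty D^\alpha_{i,r}(y)\,dy,\\
p^\alpha_{ij}(r)=\int_0^\infty D^\alpha_{i,r}(y)\,\lambda_{ij}(y,r_y)\,dy .
\end{gather*}
Clearly $0\le f_\alpha\le C/m$. By (A1), (A2) and integration of the
derivative of $D^\alpha_{i,r}$,
\begin{equation}\label{mass}
\frac1{\alpha+M}\le\tau_\alpha\le\frac1{\alpha+m},\qquad
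\sum_jp^\alpha_{ij}(r)=1-\alpha\tau_\alpha(i,r)\le\frac M{\alpha+M}.
\end{equation}
Conditioning on successive jumps therefore gives
\begin{equation}\label{times}
\frac nM\le\E^{\bu}_iT_n\le\frac nm,\qquad
\E^{\bu}_ie^{-\alpha T_n}\le\Bigl(\frac M{\alpha+M}\Bigr)^n .
\end{equation}
In particular $T_n\to\infty$ almost surely.

We shall use three standard facts.

\medskip
\noindent\textbf{(F1)} \emph{If $d$ is bounded, $k_{ij}(r)\ge0$ and
$\sum_jk_{ij}(r)\le\beta<1$ for all $i,r$, then the equation
$\phi(i)=\inf_r[d(i,r)+\sum_jk_{ij}(r)\phi(j)]$ has exactly one bounded
solution.} Indeed, the right side is a contraction of $\ell^\infty(S)$
with constant $\beta$.

\medskip
\noindent\textbf{(F2)} \emph{Let $F(y,x)$ be Borel in $y\ge0$ and
Lipschitz in $x\in\mathbb R$ uniformly in $y$, with $F(\cdot,0)$
bounded. Then $w'=F(y,w)$ has exactly one solution on $[0,\infty)$ for
each initial value, and $w(y)$ depends continuously on $w(0)$.} This is
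the Picard--Lindel\"of theorem. Solutions are understood to be locally
absolutely continuous and to satisfy the equation almost everywhere.

\medskip
\noindent\textbf{(F3)} \emph{If $G$ is Carath\'eodory, then
$\min_uG(y,u)$ is Borel and is attained at a Borel function $u^*(y)$.}
To see this, let $\theta$ map the Cantor set $K\subset[0,1]$
continuously onto $U$. For $0\le t\le1$ the function
$G_t(y)=\min_{z\in K\cap[0,t]}G(y,\theta(z))$ is Borel, being an
infimum over a countable dense set. The least minimiser $z(y)$ of
$G(y,\theta(\cdot))$ satisfies $\{z\le t\}=\{G_t=G_1\}$, so
$u^*=\theta\circ z$ is Borel.

\section{Infinite Horizon Discounted Cost}
For $\alpha>0$ define
\[
J^{\bu}_\alpha(i)=\E^{\bu}_i\int_0^\infty e^{-\alpha t}c_t\,dt,\qquad
V_\alpha(i)=\inf_{\bu}J^{\bu}_\alpha(i).
\]
The two lemmas of this section will also serve for the average cost.
We therefore allow $\alpha=0$ in them, and subtract a constant
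$g\in\mathbb R$ from the cost rate. For bounded $\phi:S\to\mathbb R$
put
\[
Q_{\alpha,g}\phi(i,r)=f_\alpha(i,r)+\sum_jp^\alpha_{ij}(r)\phi(j)
-g\,\tau_\alpha(i,r).
\]

\begin{lem}\label{ode}
Assume (A1)--(A4). Fix $\alpha\ge0$, $g\in\mathbb R$, $i\in S$ and a
bounded $\phi$, and put
\[
a(y,u)=\alpha+\lambda_i(y,u),\qquad
b(y,u)=c(i,y,u)-g+\sum_j\lambda_{ij}(y,u)\phi(j).
\]
Then the equation
\begin{equation}\label{scalar}
w'(y)+\min_{u\in U}\bigl[b(y,u)-a(y,u)w(y)\bigr]=0,\qquad y\ge0,
\end{equation}
has exactly one bounded solution. It satisfies $\|w\|\le\|b\|/m$ and
\[
w(0)=\min_{r\in\R}Q_{\alpha,g}\phi(i,r),
\]
and the minimum is attained by a non-relaxed $r$.
\end{lem}

\begin{proof}
The functions $a$ and $b$ are bounded and Carath\'eodory, so (F2)
applies to \eqref{scalar}. Let $B=\|b\|/m$. Since $a\ge m$, a solution
increases while it is above $B$ and decreases while it is below $-B$.
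Hence the initial values whose solutions ever exceed $B$, and those
whose solutions ever fall below $-B$, form disjoint sets. Both sets are
nonempty, and both are open by continuous dependence. They cannot cover
$\mathbb R$, so some solution stays in $[-B,B]$.

Let $w$ be any bounded solution, let $r\in\R$, and write
$D=D^\alpha_{i,r}$. By definition
$Q_{\alpha,g}\phi(i,r)=\int_0^\infty D(y)b(y,r_y)\,dy$. Also
$(Dw)'=D\,(w'-a(y,r_y)w)$, and this has integral $-w(0)$ because
$D(y)\le e^{-my}$. Adding the two integrals,
\[
Q_{\alpha,g}\phi(i,r)-w(0)=\int_0^\infty D(y)\int_U
\bigl[w'(y)+b(y,u)-a(y,u)w(y)\bigr]r_y(du)\,dy .
\]
By \eqref{scalar} the right side is nonnegative. It vanishes when $r_y$
is the point mass at a Borel minimiser $u^*(y)$ in \eqref{scalar},
which exists by (F3). This proves the formula for $w(0)$. As $w(0)$
determines $w$, it also proves uniqueness.
\end{proof}

\begin{lem}\label{tel}
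Assume (A1)--(A4). Let $\alpha\ge0$ and $g\in\mathbb R$, and let $\phi$
be bounded with $\phi(k)=\min_rQ_{\alpha,g}\phi(k,r)$ for all $k\in S$.
Then for all $\bu$, $i$ and $n$,
\begin{equation}\label{ver}
\E^{\bu}_i\Bigl[\int_0^{T_n}e^{-\alpha t}(c_t-g)\,dt
+e^{-\alpha T_n}\phi(X_{T_n})\Bigr]\ge\phi(i).
\end{equation}
Equality holds if $\bu(k,\cdot)$ attains the minimum for every $k$.
\end{lem}

\begin{proof}
Let $Z_n$ be the variable in brackets. It is integrable by
\eqref{times}, and $Z_0=\phi(i)$. By \eqref{law} and Fubini's theorem,
on $\{X_{T_n}=k\}$ we have
\[
\E^{\bu}_i[Z_{n+1}-Z_n\mid H_n]
=e^{-\alpha T_n}\bigl[Q_{\alpha,g}\phi(k,\bu(k,\cdot))-\phi(k)\bigr].
\]
This is nonnegative, and it is zero if $\bu(k,\cdot)$ is a minimiser.
Take expectations and sum.
\end{proof}

\begin{thm}\label{disc}
Assume (A1)--(A4) and let $\alpha>0$. Then $V_\alpha$ is the only
bounded solution of
\begin{equation}\label{dcoe}
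\phi(i)=\min_{r\in\R}\Bigl[f_\alpha(i,r)
+\sum_{j\ne i}p^\alpha_{ij}(r)\phi(j)\Bigr],\qquad i\in S.
\end{equation}
The minimum is attained, and a non-relaxed minimiser exists. For any
choice of minimisers $r^*_i$, the control $\bu^*(i,\cdot)=r_i^*$ is
optimal.
\end{thm}

Equation \eqref{dcoe} is the equation of \cite[Theorem 3.1]{GS}. There
$p^\alpha_{ij}(r)$ is written as
$\hat p_{ij}(r)\int_0^\infty e^{-\alpha t}\,dF^r_{ij}(t)$, where
$\hat p_{ij}=p^0_{ij}$ and $F^r_{ij}$ is the law of the holding time
given that the next state is $j$.

\begin{proof}
By (F1) and \eqref{mass}, equation \eqref{dcoe} with $\inf$ in place of
$\min$ has exactly one bounded solution $\phi$. By Lemma \ref{ode} the
infimum is attained by a non-relaxed $r$. Apply Lemma \ref{tel} with
$g=0$. The left side of \eqref{ver} differs from $J^{\bu}_\alpha(i)$ by
at most $(C/\alpha+\|\phi\|)\,\E^{\bu}_ie^{-\alpha T_n}$, which tends
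to $0$ by \eqref{times}. Thus $J^{\bu}_\alpha\ge\phi$ for every $\bu$,
with equality for $\bu^*$.
\end{proof}

\section{Infinite Horizon Average Cost}
The average cost criterion of \cite{GS} is
\[
J^{\bu}(i)=\limsup_{n\to\infty}
\frac{\E^{\bu}_i\int_0^{T_n}c_t\,dt}{\E^{\bu}_iT_n}.
\]
Its optimality equation, for a function $h$ on $S$ and a constant $g$,
is
\begin{equation}\label{acoe}
h(i)=\inf_{r\in\R}\Bigl[f_0(i,r)+\sum_{j\ne i}p^0_{ij}(r)h(j)
-g\,\tau_0(i,r)\Bigr],\qquad i\in S.
\end{equation}
In \cite{GS} the quantities $f_0$, $p^0_{ij}$ and $\tau_0$ are called
$\varphi$, $\hat p_{ij}$ and $\bar\tau$.

\begin{thm}\label{avver}
Assume (A1)--(A4), and let $(h,g)$ solve \eqref{acoe} with $h$ bounded.
Then $g=\inf_{\bu}J^{\bu}(i)$ for every $i$. The infimum in
\eqref{acoe} is attained, and a non-relaxed minimiser exists. For any
choice of minimisers $r_i^*$, the control $\bu^*(i,\cdot)=r_i^*$ is
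optimal.
\end{thm}

\begin{proof}
Lemma \ref{ode} with $\alpha=0$ gives the minimisers. By Lemma
\ref{tel},
\[
\frac{\E^{\bu}_i\int_0^{T_n}c_t\,dt}{\E^{\bu}_iT_n}
\ \ge\ g+\frac{h(i)-\E^{\bu}_ih(X_{T_n})}{\E^{\bu}_iT_n},
\]
with equality for $\bu^*$. By \eqref{times} the last term is at most
$2M\|h\|/n$ in absolute value. Let $n\to\infty$.
\end{proof}

To solve \eqref{acoe} we need one more assumption.

\medskip
\noindent\textbf{(A6$'$)} There is $\delta>0$ with
$\lambda_{i0}(y,u)\ge\delta$ for all $i\ne0$, $y\ge0$ and $u\in U$.
\medskip

\noindent This is the first part of (A6) in \cite{GS}. We use neither
its second part, which concerns the other rates, nor assumption (A5) of
\cite{GS}, that $S$ is finite.

\begin{ex}
Consider a queue on $S=\{0,1,2,\dots\}$ with control
$(\gamma,\mu)\in[1,2]^2$. Customers arrive at rate $\gamma$. When the
queue is nonempty, a customer leaves at rate $\mu y/(1+y)$, and in
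addition the whole queue is cleared at rate $1$. Then (A1)--(A3) and
(A6$'$) hold. However, $S$ is infinite, and $\lambda_{21}$ is neither
identically zero nor bounded away from zero.
\end{ex}

\begin{thm}\label{avex}
Assume (A1)--(A4) and (A6$'$). Then \eqref{acoe} has a solution $(h,g)$
with $h$ bounded.
\end{thm}

\begin{proof}
Decrease $\delta$ so that $\delta\le m$. We look for a solution with
$g=\delta h(0)$. Substitute this in \eqref{acoe}, add $h(i)$ to both
sides and divide by $2$. The result is the equivalent equation
\[
h(i)=\inf_{r\in\R}\Bigl[\tfrac12f_0(i,r)+\sum_jk_{ij}(r)h(j)\Bigr],
\]
where
\[
2k_{ij}(r)=\mathbf 1_{\{j=i\}}+p^0_{ij}(r)
-\delta\,\tau_0(i,r)\,\mathbf 1_{\{j=0\}} .
\]
These coefficients are nonnegative. Indeed, for $i\ne0$ we have
$p^0_{i0}(r)\ge\delta\tau_0(i,r)$ by (A6$'$), and for $i=0$ we have
$\delta\tau_0(0,r)\le\delta/m\le1$. By \eqref{mass},
\[
\sum_jk_{ij}(r)=1-\tfrac12\delta\,\tau_0(i,r)\le1-\frac{\delta}{2M}.
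\]
Now (F1) gives a bounded solution $h$.
\end{proof}

\section{Conclusions}
The three theorems of \cite{GS} follow from a scalar differential
equation, a telescoping sum and the contraction principle. The same
argument also solves the HJB equations of the model,
\begin{equation}\label{hjb}
\frac{\partial W}{\partial y}(i,y)+\min_{u\in U}\Bigl[c(i,y,u)
+\sum_{j\ne i}\lambda_{ij}(y,u)\bigl(W(j,0)-W(i,y)\bigr)\Bigr]
=\alpha W(i,y)+g ,
\end{equation}
understood for each $i$ in the sense of (F2). For fixed $i$ this is
exactly \eqref{scalar} with $\phi=W(\cdot,0)$. So if $W$ is a bounded
solution, Lemma \ref{ode} shows that
$\phi=\min_rQ_{\alpha,g}\phi(\cdot,r)$ and that $\phi$ determines $W$.
Conversely, let $\phi$ be a bounded solution of this last equation, and
let $W(i,\cdot)$ be the function given by Lemma \ref{ode}. Then
$W(\cdot,0)=\phi$, so $W$ solves \eqref{hjb}, and
$\|W\|\le(C+|g|+M\|\phi\|)/m$.

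Under (A1)--(A4), therefore, \eqref{hjb} with $g=0$ has exactly one
bounded solution for every $\alpha>0$, and $W(\cdot,0)=V_\alpha$. If
(A6$'$) also holds, then \eqref{hjb} with $\alpha=0$ has a bounded
solution when $g$ is the optimal average cost. If the rates and the
cost are jointly continuous in $(y,u)$, the minimum in \eqref{hjb} is
continuous in $y$, so these solutions are continuously differentiable.
The concluding section of \cite{GS} reports a solution only for
$\alpha>2M$, and leaves smaller discount rates and the average cost
equation open. For the discounted equation, results in a more general
setting have since been given in \cite{CDP}. Our argument relies on
bounded rates and costs, and we make no claim in the unbounded case.

\begin{thebibliography}{99}

\bibitem{CD} O.~L.~V. Costa and F. Dufour, Average continuous control
of piecewise deterministic Markov processes, \emph{SIAM J. Control
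Optim.} 48 (2010), 4262--4291. Section numbers refer to
arXiv:0809.0477.

\bibitem{CDP} O.~L.~V. Costa, F. Dufour and A.~B. Piunovskiy,
Constrained and unconstrained optimal discounted control of piecewise
deterministic Markov processes, \emph{SIAM J. Control Optim.} 54
(2016), 1444--1474.

\bibitem{Davis} M.~H.~A. Davis, \emph{Markov Models and Optimization},
Chapman \& Hall, London, 1993.

\bibitem{Den} E.~V. Denardo, Contraction mappings in the theory
underlying dynamic programming, \emph{SIAM Rev.} 9 (1967), 165--177.

\bibitem{FT} A. Federgruen and H.~C. Tijms, The optimality equation in
average cost denumerable state semi-Markov decision problems,
recurrency conditions and algorithms, \emph{J. Appl. Probab.} 15
(1978), 356--373.

\bibitem{FH} E.~A. Feinberg and J. Huang, On the reduction of
total-cost and average-cost MDPs to discounted MDPs, arXiv:1507.00664.

\bibitem{FSS} L. Forwick, M. Sch\"al and M. Schmitz, Piecewise
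deterministic Markov control processes with feedback controls and
unbounded costs, \emph{Acta Appl. Math.} 82 (2004), 239--267.

\bibitem{GS} M.~K. Ghosh and S. Saha, Optimal control of Markov
processes with age-dependent transition rates, arXiv:1409.4028.

\bibitem{Kurano} M. Kurano, Semi-Markov decision processes and their
applications in replacement models, \emph{J. Oper. Res. Soc. Japan} 28
(1985).

\bibitem{Ross} S.~M. Ross, Non-discounted denumerable Markovian
decision models, \emph{Ann. Math. Statist.} 39 (1968), 412--423.

\bibitem{Sch} P.~J. Schweitzer, Iterative solution of the functional
equations of undiscounted Markov renewal programming, \emph{J. Math.
Anal. Appl.} 34 (1971), 495--501.

\bibitem{Waz} T. Wa\.zewski, Sur un principe topologique de l'examen de
l'allure asymptotique des int\'egrales des \'equations
diff\'erentielles ordinaires, \emph{Ann. Soc. Polon. Math.} 20 (1947),
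279--313.

\end{thebibliography}
\end{document}
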